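# A short proof of the $\Omega(wk)$ bound on the Vapnik–Chervonenkis dimension of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koiran and Sontag showed that recurrent networks with $w$ weights, reading sequences of length $k$, can have VC dimension $\Omega(wk)$. For smooth activations, their proof combines logistic maps, a selection circuit with division gates, an accumulator and a timer. We replace all of these by one recurrence, the squaring of a complex number. The proof is self-contained. For every $w\geq100$ it gives VC dimension at least $wk/800$ in the following cases:

- Linear and threshold activations, when $k\geq2$.
- Any sigmoid, when $k\geq2$.
- Any activation with a nonzero second derivative at some point, when $k\geq6\log_2w$.

For nonlinear polynomial activations the bound is optimal up to a constant factor.

## 1. Introduction

A recurrent network applies the same weights at every time step, so one might expect the number of examples needed to train it to depend only mildly on the length of its inputs. Koiran and Sontag [6, Theorems 5–7] showed otherwise. For a very wide class of activations, the VC dimension can be proportional to the number of weights times the input length. This lower bound is the central result of their paper, and our purpose is to give a simpler proof of it.

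As in [6], we store a table of labels in $v=\Theta(w)$ real numbers, one row per number. The inputs are pulses, whose height names a row and whose position names a column. The difficulty is to look up an entry when the activation is, say, a polynomial, so that no threshold is available.

In [6], $v$ logistic maps run from time zero, each emitting one bit at every second step. A feedforward circuit of logarithmic depth, with multiplication and division gates, selects one of them when the pulse arrives. An accumulator keeps the selected value, and a timer shields it from spurious early values. The divisions are then eliminated and the remaining gates simulated, with further padding of the input. The lemmas on the logistic map, on selection and on simulation are imported from [5]. The sigmoidal bound is also treated in Sontag's survey [9], and was extended to the ramp loss in [2]. We know of no other proof for general smooth activations.

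We let the pulse *start* the computation. As an example, consider the system

$$z(t+1)=z(t)^2+e^{i\pi\theta}u(t),\qquad z(0)=0,$$

with a complex state. It rests at $0$ until a pulse of height $r$ moves it to $re^{i\pi\theta}$. After $m$ more steps its real part is $r^{2^m}\cos(2^m\pi\theta)$. If $r=1$, the sign of this number reveals a digit of $\theta$, chosen by the arrival time of the pulse. If $0\leq r<1$, the number is soon negligible. Thus a single map decodes one row and erases the others, provided that $r=1$ for that row only. A parabola in the input arranges this. The answer appears at the final step, so it need not be stored.

Several ingredients are borrowed. The pulse inputs, the storage of labels in digits, and the simulation of gates by rescaling and difference quotients are in [5, 6]; see also [1] for bit extraction. Shattering by a sinusoid is classical (see [10]), and base 4 codes with gaps are used in [8]. The peaked functions $(1-x^2)^N$ are those of Landau's proof of the Weierstrass theorem [7]. Polynomial dynamics also serves as a mask, together with interpolation, in a recent lower bound for linear attention [11]. Our contribution is recurrence (6) below. Its linear-threshold counterpart (7) is only a modest simplification of the construction in [6].

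## 2. Precise definitions

We use the model of [6]. A *recurrent net* with $n$ units and a scalar input is a system

$$x(t+1)=\boldsymbol\sigma(Ax(t)+Bu(t)),\qquad x(0)=x^0,\qquad y(t)=x_1(t)-y_0. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$, $B,x^0\in\mathbb R^n$ and $y_0\in\mathbb R$. The map $\boldsymbol\sigma$ applies to each coordinate a function $\mathbb R\to\mathbb R$, the *activation* of that unit. We write $x^+$ for $x(t+1)$. The net *accepts* $(u(0),\dots,u(k-1))\in\mathbb R^k$ if $y(k)>0$.

**Remark 1.** The output offset $y_0$ is allowed by [6, Remark 1]. It is needed there as well as here: without it, a net with a positive activation, such as $1/(1+e^{-x})$, would accept every input. Our $y_0$ depends only on the activation and is not adjustable.

### 2.1. Architectures

An *architecture* $\mathscr A$ specifies $n$, the activations, $y_0$, and the entries of $A$, $B$ and $x^0$ that are permitted to be nonzero. These entries are its *weights*. In a *$\sigma$-architecture* every unit has activation $\sigma$.

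The *linear* activation is the identity. The *threshold* activation $H$ equals $1$ for $x>0$ and $0$ for $x\leq0$. A *sigmoid* is a function with distinct finite limits $\sigma_-$ at $-\infty$ and $\sigma_+$ at $+\infty$, and with a nonzero derivative at some point. It need not be continuous elsewhere.

### 2.2. VC dimension

A set $S\subseteq\mathbb R^k$ is *shattered* by $\mathscr A$ if, for each labeling $S\to\{0,1\}$, some choice of weights makes the net accept exactly those elements of $S$ that are labeled $1$. We write $\mathrm{VC}(\mathscr A,k)$ for the supremum of the sizes of finite shattered sets. Logarithms are to base 2.

### 2.3. Statements of main results

**Theorem 1.** *Let $w\geq100$. In each of the following cases there is a recurrent architecture $\mathscr A$ with $w$ weights such that $\mathrm{VC}(\mathscr A,k)\geq wk/800$.*

1. *The activations are linear and threshold, and $k\geq2$.*
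2. *All activations equal a given sigmoid $\sigma$, and $k\geq2$.*
3. *All activations equal a given function $\sigma$ with a nonzero second derivative at some point, and $k\geq6\log w$.*

The three parts give, respectively, Theorems 7, 5 and 6 of [6]. In Part 3 we do not need $\sigma$ to be $C^2$ on an interval. The condition on $k$ loses nothing: the convention for $\Omega$ in [6] assumes $k\geq cw$, and the proof there requires $k=\Omega(\log w)$. Remark 2 shows that some such condition is necessary.

**Corollary 1.** *Fix a polynomial $\sigma$ of degree at least 2. For $w\geq100$ and $k\geq6\log w$, the largest value of $\mathrm{VC}(\mathscr A,k)$ over $\sigma$-architectures with $w$ weights is $\Theta(wk)$.*

Section 3 gives the two recurrences, and Section 4 turns them into nets of the form (1).

## 3. Networks of cells

A *cell* with *gates* $\varphi_1,\dots,\varphi_N:\mathbb R\to\mathbb R$ is a system with one complex state,

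$$z^+=F(z,u)=c_0+\sum_{r=1}^Nc_r\,\varphi_r(\ell_r(z,u)),\qquad z(0)=F(0,0), \tag{2}$$

where $c_r\in\mathbb C$ and each $\ell_r$ is a real affine function of $\operatorname{Re}z$, $\operatorname{Im}z$ and $u$.

Fix $v\geq1$ and $k\geq2$, and let $I=\{v+1,\dots,2v\}$. We run one cell $z_a$ for each $a\in I$, all on the same input, and put

$$Z=\operatorname{Re}\sum_{a\in I}z_a(k-1).$$

For $b\in I$ and $0\leq m\leq k-2$, the *pulse* $u_{b,m}\in\mathbb R^k$ equals $b$ at time $k-2-m$ and $0$ at all other times. The cells of this section have the form $z_a^+=f(z_a)+g_a(u)$ with $f(0)=g_a(0)=0$. On input $u_{b,m}$, such a cell rests at $0$, jumps to $g_a(b)$, and then has $m$ steps left until time $k-1$. Hence

$$Z=\operatorname{Re}\sum_{a\in I}f^m(g_a(b)), \tag{3}$$

where $f^m$ is the $m$th iterate of $f$.

Given labels $\varepsilon_{aj}\in\{0,1\}$ for $a\in I$ and $0\leq j\leq k-2$, set

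$$\theta_a=\sum_{j}\varepsilon_{aj}4^{-j},\qquad \delta_{aj}=\sum_{l>j}\varepsilon_{al}4^{j-l}. \tag{4}$$

Then

$$4^j\theta_a\equiv\varepsilon_{aj}+\delta_{aj}\pmod 4,\qquad 0\leq\delta_{aj}<\tfrac13. \tag{5}$$

### 3.1. Quadratic cells

Consider

$$z_a^+=z_a^2+e^{i\pi\theta_a}\bigl(1-(1-u/a)^2\bigr). \tag{6}$$

This is a cell with four gates, each equal to $x\mapsto x^2$, because

$$(p+iq)^2=(1-i)p^2-(1+i)q^2+i(p+q)^2.$$

**Lemma 1.** *Run the cells (6) on a pulse $u_{b,2j}$ with $4^j\geq4v^3$. Then $-Z$ is positive if $\varepsilon_{bj}=1$ and negative if $\varepsilon_{bj}=0$.*

**Proof.** By (3),

$$Z=\sum_{a\in I}\cos(4^j\pi\theta_a)\,\bigl(1-(1-b/a)^2\bigr)^{4^j}.$$

By (5), the term $a=b$ equals $(-1)^{\varepsilon_{bj}}\cos(\pi\delta_{bj})$, and $\cos(\pi\delta_{bj})>1/2$. For $a\neq b$ we have $1/(2v)\leq|1-b/a|<1$, so the corresponding term has absolute value at most $\exp(-4^j/(4v^2))\leq e^{-v}$. Together these terms contribute at most $ve^{-v}<1/2$ in absolute value. □

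### 3.2. Linear-threshold cells

Consider

$$z_a^+=4\operatorname{Re}z_a-4H(\operatorname{Re}z_a-\tfrac12)+\theta_a\bigl[H(u-a+\tfrac12)-H(u-a-\tfrac12)\bigr]. \tag{7}$$

This is a cell with one linear gate and three threshold gates.

**Lemma 2.** *Run the cells (7) on a pulse $u_{b,j}$. Then $Z-\frac12$ is positive if $\varepsilon_{bj}=1$ and negative if $\varepsilon_{bj}=0$. No threshold gate receives the argument $0$ in the computation of $z_a(0),\dots,z_a(k-1)$.*

**Proof.** Here $g_a(b)=0$ for $a\neq b$, and $g_b(b)=\theta_b=\varepsilon_{b0}+\delta_{b0}$. For $l<k-2$,

$$f(\varepsilon_{bl}+\delta_{bl})=4\delta_{bl}=\varepsilon_{b,l+1}+\delta_{b,l+1}.$$

So $Z=\varepsilon_{bj}+\delta_{bj}$ by (3), which proves the first claim. The second holds because the inputs are integers and the states lie in $[0,\frac13)\cup[1,\frac43)$. □

## 4. Sigmoidal and polynomial networks

### 4.1. Lower bounds

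We first check that cells fit into the model (1) with no extra delay.

**Lemma 3.** *Take $v$ cells with at most eight gates each, a function $\psi:\mathbb R\to\mathbb R$ that is not identically zero, and an affine map $L:\mathbb R\to\mathbb R$. There is a net, whose activations are the gates and $\psi$, such that $x_1(k)=\psi(L(Z))$ on every input. It has at most $96v+3$ weights, whose positions depend only on the number of gates in each cell.*

**Proof.** For each cell (2), introduce real units $\xi_1,\dots,\xi_N$, let $z$ abbreviate $c_0+\sum_rc_r\xi_r$, and put

$$\xi_r^+=\varphi_r(\ell_r(z,u)),\qquad \xi_r(0)=\varphi_r(\ell_r(0,0)).$$

Then $z$ obeys (2), and the argument of $\varphi_r$ is a real affine function of $\xi_1,\dots,\xi_N,u$. The output unit is $x_1^+=\psi(L(\operatorname{Re}\sum_az_a))$, with $x_1(0)=0$.

One more unit $\gamma$ supplies the constant terms of these affine functions, as in [6, Remark 1]. Choose $s$ with $\psi(s)\neq0$, and put $\gamma^+=\psi(s\gamma/\psi(s))$ and $\gamma(0)=\psi(s)$. This unit keeps the nonzero value $\psi(s)$.

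Each of the at most $8v$ units $\xi_r$ accounts for at most 12 weights: eight from its own cell, one from the input, one from $\gamma$, its initial state, and its connection to $x_1$. Three weights remain: the loop at $\gamma$, the initial state of $\gamma$, and the connection from $\gamma$ to $x_1$. □

**Proof of Theorem 1.** Let $v=\lfloor w/100\rfloor\geq w/200$. Then $96v+3\leq w$, and any unused weights can be spent on isolated units.

*The shattered set.* In Parts 1 and 2, use the cells (7), put $\Lambda(Z)=Z-\frac12$, and let $S$ consist of all pulses $u_{b,j}$. Then $|S|=v(k-1)\geq wk/400$.

In Part 3, use the cells (6), put $\Lambda(Z)=-Z$, and let $S$ consist of the pulses $u_{b,2j}$ with $j$ an integer and

$$1+\tfrac32\log v\leq j\leq k/2-1.$$

These $j$ satisfy $4^j\geq4v^3$. There are at least $k/2-3-\frac32\log v\geq k/4$ of them, since $k\geq6\log w\geq6\log(4v)$. Hence $|S|\geq wk/800$.

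Fix a labeling of $S$. Let $\varepsilon_{bj}$ be the label of $u_{b,j}$ (of $u_{b,2j}$ in Part 3), and set the unused $\varepsilon_{bj}$ to $0$. By Lemmas 1 and 2,

$$\Lambda(Z)>0\ \text{ on inputs labeled }1,\qquad \Lambda(Z)<0\ \text{ on inputs labeled }0. \tag{8}$$

Part 1 follows from Lemma 3, with $\psi$ the identity, $L=\Lambda$ and $y_0=0$.

*Replacing the gates by $\sigma$.* In Part 3, choose $\beta$ with $\sigma''(\beta)\neq0$. In Parts 2 and 3, choose $\alpha$ with $\sigma'(\alpha)\neq0$. This is possible in Part 3 because $\sigma'$ exists and is not constant near $\beta$. For $h>0$, replace each gate $\varphi$ by a function $\varphi_h$ as follows, using the first two rules in Part 2 and the last in Part 3:

$$x\ \rightsquigarrow\ \frac{\sigma(\alpha+hx)-\sigma(\alpha)}{h\sigma'(\alpha)},\qquad\quad H(x)\ \rightsquigarrow\ \frac{\sigma(x/h)-\sigma_-}{\sigma_+-\sigma_-},$$

$$x^2\ \rightsquigarrow\ \frac{\sigma(\beta+hx)+\sigma(\beta-hx)-2\sigma(\beta)}{h^2\sigma''(\beta)}.$$

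The results are cells with at most eight gates, all equal to $\sigma$.

If $x_h\to x$ as $h\to0^+$, then $\varphi_h(x_h)\to\varphi(x)$, provided that $x\neq0$ when $\varphi=H$. For the three rules this follows, respectively, from the definition of the derivative, the limits at $\pm\infty$, and Taylor's formula with Peano remainder. The proviso holds by Lemma 2. By induction on $t$, on each input in $S$ the states of the new cells at times $t=0,\dots,k-1$ converge to those of the old ones. Since $S$ is finite, we can fix $h$ so that (8) holds for the new cells.

*The output.* Apply Lemma 3 to the new cells with $\psi=\sigma$ and $L=\alpha+\eta\,\sigma'(\alpha)\Lambda$, and take $y_0=\sigma(\alpha)$. On each input in $S$,

$$y(k)=\eta\,\sigma'(\alpha)^2\Lambda(Z)+o(\eta)\qquad(\eta\to0^+).$$

For small $\eta>0$, the net therefore realizes the labeling. The labeling, $h$ and $\eta$ affect only the values of the weights, so a single $\sigma$-architecture shatters $S$. □

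### 4.2. Upper bounds

For completeness we include the matching upper bound for polynomials. The argument is that of [6, Theorem 3].

**Proof of Corollary 1.** The lower bound is Part 3 of Theorem 1. For the upper bound we use a case of [3, Theorem 2.2]: if acceptance is decided by one polynomial inequality of degree at most $D$ in the input and in $w$ real parameters, then the VC dimension is at most $2w\log(8eD)$.

Let $d=\deg\sigma$. If the states at some time have degree at most $D\geq1$ in the weights and inputs, the next states have degree at most $d(D+1)\leq2dD$. Hence $y(k)$ has degree at most $(2d)^k$, and $\mathrm{VC}(\mathscr A,k)=O(wk)$. □

**Remark 2.** For the same $\sigma$, the output $y(k)$ is a polynomial of degree at most $d^k$ in the $k$ inputs alone. It therefore lies in a vector space of dimension at most $(d^k+1)^k$, whatever the number of weights. The positivity sets of a vector space of functions have VC dimension equal to the dimension of that space [4]. So a bound $\Omega(wk)$ forces $k=\Omega(\sqrt{\log w})$, and Part 3 cannot hold without a condition relating $k$ to $w$.

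## 5. Final remarks

The construction does not settle the following questions.

(1) For polynomial activations, how short can the inputs be while the VC dimension remains of order $wk$? Theorem 1 and Remark 2 place the answer between the orders $\sqrt{\log w}$ and $\log w$.

(2) The upper bounds in [6] are $O(w^2k)$ for piecewise polynomial activations and $O(w^4k^2)$ for the standard sigmoid. Our cells do not interact, and each carries $O(k)$ labels. Can interacting cells give more than a constant multiple of $wk$ when $k\gg w$?

## References

[1] P.L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput. 10 (1998) 2159–2173.

[2] A. Fathollah Pour, H. Ashtiani, On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences, arXiv:2305.18423, 2023.

[3] P. Goldberg, M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995) 131–148.

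[4] R.M. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978) 899–929.

[5] P. Koiran, E.D. Sontag, Neural networks with quadratic VC dimension, J. Comput. System Sci. 54 (1997) 190–198.

[6] P. Koiran, E.D. Sontag, Vapnik–Chervonenkis dimension of recurrent neural networks, Discrete Appl. Math. 86 (1998) 63–79.

[7] E. Landau, Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion, Rend. Circ. Mat. Palermo 25 (1908) 337–345.

[8] H. Siegelmann, E.D. Sontag, On the computational power of neural nets, J. Comput. System Sci. 50 (1995) 132–150.

[9] E.D. Sontag, VC dimension of neural networks, in: C.M. Bishop (Ed.), Neural Networks and Machine Learning, Springer, Berlin, 1998, pp. 69–95.

[10] V.N. Vapnik, The Nature of Statistical Learning Theory, Springer, New York, 1995.

[11] Tight VC-dimension bounds for delta linear attention, preprint, arXiv:2612.22274, 2026.
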